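# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR A RELAXED TSENG METHOD FOR FIXED POINT AND SPLIT MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mzimela, Mebawondu, Maharaj, Izuchukwu and Narain stated that their relaxed inertial Tseng method converges strongly to the point $p=P_\Gamma f(p)$, where $\Gamma$ is the solution set and $f$ is a contraction. We show that this statement is false as printed, and give a short, self-contained proof of a corrected theorem. We add a condition on the relaxation parameters, no part of which can be omitted. Under this condition, if the outer weights $\eta_n$ converge to $\eta$, then the method converges strongly to the point $p=P_\Gamma(f(p)/(1+\eta))$. Under the same condition, deleting one shrinking factor from the method gives the originally claimed limit, whether or not $\eta_n$ converges.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

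*Keywords:* Tseng method, split monotone inclusion problem, demimetric operator, viscosity approximation, strong convergence.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be a bounded linear operator. Given monotone operators $B,B_1$ on $H_1$ and $A,A_1$ on $H_2$, the split monotone inclusion problem of Moudafi [9] asks for a zero of $B+B_1$ that $T$ maps to a zero of $A+A_1$. If this point must also be fixed by operators $S_1,\dots,S_N$, the solution set is

$$\Gamma=\Big\{x\in\bigcap_{i=1}^N F(S_i):\ 0\in(B+B_1)x,\ \ 0\in(A+A_1)Tx\Big\}.\tag{1.1}$$

For a single inclusion whose single-valued part is monotone and Lipschitz continuous, the standard method is that of Tseng [14]. A relaxed inertial version was analysed by Boţ, Sedlmayer and Vuong [2]. Izuchukwu, Reich and Shehu [5] gave weakly convergent methods for the split problem with such operators. Mzimela et al. [10] then combined two relaxed Tseng steps with inertia and Moudafi's viscosity term [8]. Their main result [10, Theorem 4.2] asserts strong convergence to $p=P_\Gamma f(p)$.

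**Remark 1.1.** That assertion is false as printed, for two independent reasons.

1. The first step of the method contains a factor $1-\alpha_n$. It pulls the iterates toward the origin at the same order as the viscosity term pulls them toward $f(x_n)$. This can change the limit or prevent convergence (Example 6.1).
2. The relaxation parameters are only required to lie in $(0,1)$. This is insufficient even when $\Gamma$ is a single point (Example 6.2).

We therefore add a condition on the relaxation parameters, Condition C below. Under it and the assumptions of [10], one argument gives the following three results.

- Without the factor $1-\alpha_n$, the method converges strongly to $p=P_\Gamma f(p)$.
- If the outer weights satisfy $\eta_n\to\eta$, the unchanged method converges strongly to $p=P_\Gamma(f(p)/(1+\eta))$.
- The unchanged method converges strongly to $p=P_\Gamma f(p)$ for all admissible parameters if and only if this point also satisfies $p=P_\Gamma(f(p)/2)$.

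The closest general results we know are those of Aoyama and Kohsaka [1] and Khatibzadeh and Mohebbi [6] on strongly quasi-nonexpansive sequences. Like [10], that approach relies on a subsequence lemma of the type due to Maingé [7] or Saejung and Yotkaew [11]. To apply it here, one would also have to verify its hypotheses for the composite step and absorb the inertial and shrinking terms.

Our proof needs no such lemma. It also avoids the results on Cesàro means and on maximality of sums that are quoted in [10]. We derive one recursion and examine the indices at which it fails to contract up to a given tolerance. At those indices, all the weighted squared residuals are $O(\alpha_n)$ simultaneously. This replaces the four separate limit estimates in [10], and it allows the relaxation parameters to tend to zero slowly. The idea of comparing the residual with $\alpha_n$ inside the recursion is not new: we recall it from work on split problems, in particular that of Wang and Xu [15].

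Section 2 contains two elementary lemmas, Section 3 states the method, and Section 4 proves the theorem. Section 5 derives the three results listed above, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $F(S)$ for the fixed point set of $S$. For $x,y,z\in H$ and $a,b,c\ge0$ with $a+b+c=1$, expanding the squares gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}$$

$$\|ax+by+cz\|^2\le a\|x\|^2+b\|y\|^2+c\|z\|^2-bc\|y-z\|^2.\tag{2.2}$$

For a nonempty closed convex set $K$, the metric projection $P_K$ is nonexpansive, and $p=P_Kx$ if and only if $p\in K$ and $\langle x-p,q-p\rangle\le0$ for all $q\in K$. For a maximal monotone operator $M$ and $\lambda>0$, the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ is everywhere defined and nonexpansive (see [3]).

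An operator $S:H\to H$ is *$\rho$-demimetric* [13], where $\rho<1$, if $F(S)\ne\emptyset$ and every $q\in F(S)$ satisfies

$$2\langle x-q,x-Sx\rangle\ge(1-\rho)\|x-Sx\|^2,\quad\forall x\in H.\tag{2.3}$$

Conversely, a point $q$ satisfying (2.3) is fixed, as one sees by taking $x=q$. Since (2.3) is affine in $q$, the set $F(S)$ is closed and convex. We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$ imply $q\in F(S)$.

In the next two lemmas, $C:H\to H$ is monotone and $L$-Lipschitz continuous, and $M:H\to2^H$ is maximal monotone. The first lemma uses the classical contraction argument for Lipschitz perturbations [3]. The second is Tseng's estimate [14], written in the residual form of Solodov and Svaiter [12].

**Lemma 2.1.** *The set $(C+M)^{-1}(0)$ is closed and convex. It contains $q$ whenever $y_n\rightharpoonup q$, $g_n\in(C+M)y_n$ and $g_n\to0$.*

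*Proof.* We claim that $0\in(C+M)q$ if and only if

$$\langle g,z-q\rangle\ge0\quad\text{whenever } g\in(C+M)z.\tag{2.4}$$

Necessity follows from monotonicity. For sufficiency, take $0<\tau<1/L$. The contraction $z\mapsto J^M_\tau(q-\tau Cz)$ has a fixed point $z$, and this point satisfies $(q-z)/\tau\in(C+M)z$. Then (2.4) forces $z=q$, which proves the claim.

Condition (2.4) defines a closed convex set of points $q$. The last assertion follows by passing to the limit in $\langle g-g_n,z-y_n\rangle\ge0$. □

**Lemma 2.2.** *Let $y=J^M_\lambda(x-\lambda Cx)$ and $d=x-y-\lambda(Cx-Cy)$. Suppose that $\lambda\|Cx-Cy\|\le\sigma\|x-y\|$ with $\sigma\in(0,1)$. Then $d/\lambda\in(C+M)y$, $\|d\|\le2\|x-y\|$, and every zero $q$ of $C+M$ satisfies*

$$2\langle d,x-q\rangle\ge\|d\|^2+(1-\sigma^2)\|x-y\|^2.$$

*Proof.* The first two assertions follow from the definition of the resolvent and the triangle inequality. By monotonicity, $\langle d,y-q\rangle\ge0$. Hence

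$$2\langle d,x-q\rangle\ge2\langle d,x-y\rangle=\|d\|^2+\|x-y\|^2-\lambda^2\|Cx-Cy\|^2,$$

which gives the last assertion. □

## 3. The algorithm

Conditions A and B below are the assumptions of [10]. Condition C is the addition.

**Assumption 3.1.**

**Condition A.**

1. $T:H_1\to H_2$ is bounded and linear, with adjoint $T^*$.
2. $B_1$ on $H_1$ and $A_1$ on $H_2$ are maximal monotone.
3. $B:H_1\to H_1$ and $A:H_2\to H_2$ are monotone and Lipschitz continuous, with a common constant $L>0$.
4. $S_1,\dots,S_N:H_1\to H_1$ are $\rho$-demimetric, and each $I-S_i$ is demiclosed at zero.
5. Each $U_n:H_1\to H_1$ is nonexpansive, and $f:H_1\to H_1$ is a contraction with constant $k\in[0,1)$.
6. The set $\Gamma$ in (1.1) is nonempty.

**Condition B.** The numbers $\alpha_n,\beta_n,\zeta_n,\eta_n,\psi_n$ lie in $(0,1)$, and

$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\inf_n\eta_n>0,\quad\eta_n<1-\alpha_n,\quad0<\epsilon_n=o(\alpha_n).$$

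**Condition C.** We have $\psi_n\le1-\rho$, and

$$\alpha_n=o(\beta_n),\qquad\alpha_n=o(\zeta_n),\qquad\alpha_n=o\big(\psi_n(1-\rho-\eta_n\psi_n)\big).$$

**Algorithm 3.2. Initialization Step:** Fix $\kappa\in\{0,1\}$, $\lambda_1,\nu_1>0$, $\mu,\delta\in(0,1)$, $\theta\in[0,1)$, a small $\epsilon>0$, and $x_0,x_1\in H_1$. For $n\ge1$, proceed as follows.

**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set

$$\begin{aligned}
w_n&=(1-\kappa\alpha_n)\big(x_n+\theta_n(U_nx_n-U_nx_{n-1})\big),\\
y_n&=J^{A_1}_{\lambda_n}(Tw_n-\lambda_nATw_n),\\
d_n&=Tw_n-y_n-\lambda_n(ATw_n-Ay_n).
\end{aligned}$$

**Step 2:** Choose $\gamma_n\ge\epsilon$ with $\gamma_n\|T^*d_n\|^2\le\|d_n\|^2$, and set

$$v_n=w_n-\gamma_n\beta_nT^*d_n.$$

**Step 3:** Set

$$u_n=J^{B_1}_{\nu_n}(v_n-\nu_nBv_n),\qquad b_n=v_n-u_n-\nu_n(Bv_n-Bu_n),\qquad t_n=v_n-\zeta_nb_n.$$

**Step 4:** Set

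$$s_n=t_n-\frac{\psi_n}{N}\sum_{i=1}^N(t_n-S_it_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\eta_n)x_n+\eta_ns_n.$$

Update the step sizes by

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|Tw_n-y_n\|}{\|ATw_n-Ay_n\|}\Big\},\qquad\nu_{n+1}=\min\Big\{\nu_n,\frac{\delta\|v_n-u_n\|}{\|Bv_n-Bu_n\|}\Big\},$$

where a quotient with zero denominator is read as $+\infty$.

**Remark 3.3.**

1. The case $\kappa=1$ is the method of [10], whose $z_n$, $T_nt_n$ and nonexpansive $S_n$ are our $Tw_n-\beta_nd_n$, $s_n$ and $U_n$. The roles of $A$ and $B$ in (1.1) follow the algorithm and proof in [10].

2. Step 2 permits every step size allowed in [10]; when $d_n=0$, the value of $\gamma_n$ is irrelevant. The choice $\gamma_n=\epsilon$ is always available if $\epsilon\|T\|^2\le1$.

3. Condition C holds whenever $\psi_n\le1-\rho$ and $\beta_n,\zeta_n,\psi_n,1-\eta_n$ are bounded away from zero. Restrictions of this kind are used in [10] without appearing in its theorem: see Remark 3.3(2)–(3) and the derivations of (4.13) and (4.19) there.

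4. The sequences $\lambda_n$ and $\nu_n$ are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$ and $\min\{\nu_1,\delta/L\}$, respectively. Hence $\lambda_n/\lambda_{n+1}\to1$ and $\nu_n/\nu_{n+1}\to1$. Fix $\sigma$ with $\max\{\mu,\delta\}<\sigma<1$. By the update rule, Lemma 2.2 applies with this $\sigma$ to Steps 1 and 3 for all large $n$.

## 4. Convergence analysis

By Section 2, $\Gamma$ is closed and convex. For $\tau\in[0,1]$, let $p_\tau$ be the unique fixed point of the contraction $x\mapsto P_\Gamma(f(x)/(1+\tau))$. Equivalently, $p_\tau$ is the unique $p\in\Gamma$ such that

$$\langle f(p)-(1+\tau)p,\,q-p\rangle\le0,\quad\forall q\in\Gamma.\tag{4.1}$$

The limit claimed in [10] is $p_0$.

**Lemma 4.1.** *Under Assumption 3.1, let $p\in\Gamma$ and $D_n=\|w_n-p\|^2-\|s_n-p\|^2$. Then $D_n\ge0$ for all large $n$. Moreover, if along a subsequence*

$$w_n\rightharpoonup q\quad\text{and}\quad D_n+(1-\eta_n)\|s_n-w_n\|^2=O(\alpha_n),$$

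*then $q\in\Gamma$, and $s_n\rightharpoonup q$ along that subsequence.*

*Proof.* Put $Q_n=\frac1N\sum_i\|t_n-S_it_n\|^2$. Steps 2–4 and the convexity of $\|\cdot\|^2$ give

$$\|v_n-w_n\|^2\le\gamma_n\beta_n\|d_n\|^2,\qquad\|t_n-v_n\|^2\le\zeta_n\|b_n\|^2,\qquad\|s_n-t_n\|^2\le\psi_n^2Q_n.\tag{4.2}$$

For large $n$, we expand the squares and use (4.2), Lemma 2.2 and (2.3):

$$\begin{aligned}
\|w_n-p\|^2-\|v_n-p\|^2&\ge\gamma_n\beta_n\big(2\langle d_n,Tw_n-Tp\rangle-\|d_n\|^2\big)\ge(1-\sigma^2)\gamma_n\beta_n\|Tw_n-y_n\|^2,\\
\|v_n-p\|^2-\|t_n-p\|^2&\ge\zeta_n\big(2\langle b_n,v_n-p\rangle-\|b_n\|^2\big)\ge(1-\sigma^2)\zeta_n\|v_n-u_n\|^2,\\
\|t_n-p\|^2-\|s_n-p\|^2&\ge(1-\rho)\psi_nQ_n-\|s_n-t_n\|^2.
\end{aligned}$$

The left sides add up to $D_n$. The three rightmost terms are nonnegative, the last by (4.2) and $\psi_n\le1-\rho$. Thus $D_n\ge0$.

Along the given subsequence, each of these three terms is therefore $O(\alpha_n)$. Since $\|d_n\|\le2\|Tw_n-y_n\|$ and $\|b_n\|\le2\|v_n-u_n\|$, (4.2) shows that $\|v_n-w_n\|^2$ and $\|t_n-w_n\|^2$ are $O(\alpha_n)$. The hypothesis then gives $(1-\eta_n)\|s_n-t_n\|^2=O(\alpha_n)$. Adding this to the third term, we obtain

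$$\psi_n(1-\rho-\eta_n\psi_n)Q_n\le(1-\rho)\psi_nQ_n-\eta_n\|s_n-t_n\|^2=O(\alpha_n).$$

By Condition C and $\gamma_n\ge\epsilon$, it follows that

$$Tw_n-y_n\to0,\qquad v_n-u_n\to0,\qquad Q_n\to0.$$

Hence $v_n,u_n,t_n,s_n\rightharpoonup q$ and $y_n\rightharpoonup Tq$. The vectors $d_n/\lambda_n\in(A+A_1)y_n$ and $b_n/\nu_n\in(B+B_1)u_n$ tend to zero, and so does each $t_n-S_it_n$. Lemma 2.1 and demiclosedness give $q\in\Gamma$. □

**Theorem 4.2.** *Let Assumption 3.1 hold and let $\{x_n\}$ be generated by Algorithm 3.2. Suppose that $p_{\kappa\eta}$ is the same point $p$ for every cluster point $\eta$ of $\{\eta_n\}$. (This is automatic if $\kappa=0$ or if $\{\eta_n\}$ converges.) Then $x_n\to p$.*

*Proof.* Throughout, $n$ is large enough that $D_n\ge0$. The inertial term has norm at most $\epsilon_n=o(\alpha_n)$, so

$$w_n-p=(1-\kappa\alpha_n)(x_n-p)+\alpha_n(e_n-\kappa p)\quad\text{with } e_n\to0.\tag{4.3}$$

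Put $K=\|f(p)-p\|+\sup_n\|e_n-\kappa p\|$. Since $\|s_n-p\|\le\|w_n-p\|$, Step 4 gives

$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_nK\le\max\Big\{\|x_n-p\|,\frac K{1-k}\Big\}.$$

Thus $\{x_n\}$, $\{w_n\}$ and $\{s_n\}$ are bounded, and $w_n-x_n=O(\alpha_n)$.

Let $a_n=\|x_n-p\|^2$. By (4.3) and (2.1),

$$\|s_n-p\|^2=\|w_n-p\|^2-D_n\le a_n+2\alpha_n\langle e_n-\kappa p,w_n-p\rangle-D_n.$$

Next, write

$$x_{n+1}-p=\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n-\eta_n)(x_n-p)+\eta_n(s_n-p)\big]+\alpha_n(f(p)-p).$$

Apply (2.1) to this sum and (2.2) to the bracket, and insert the bound for $\|s_n-p\|^2$. This yields

$$a_{n+1}\le(1-(1-k)\alpha_n)a_n+\alpha_nc_n-\eta_nE_n,\tag{4.4}$$

where

$$\begin{aligned}
c_n&=2\langle f(p)-p,x_{n+1}-p\rangle+2\eta_n\langle e_n-\kappa p,w_n-p\rangle,\\
E_n&=D_n+(1-\alpha_n-\eta_n)\|s_n-x_n\|^2.
\end{aligned}$$

Here $\{c_n\}$ is bounded and $E_n\ge0$.

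Fix $r>0$. We claim that

$$\alpha_nc_n-\eta_nE_n\le(1-k)\alpha_nr\quad\text{for all large } n.\tag{4.5}$$

Suppose that the inequality fails along a subsequence. We may assume that $w_n\rightharpoonup q$ and $\eta_n\to\eta$ along it. At these indices $c_n>(1-k)r$, and $E_n\le\alpha_nc_n/\eta_n=O(\alpha_n)$. By boundedness and $w_n-x_n=O(\alpha_n)$,

$$D_n+(1-\eta_n)\|s_n-w_n\|^2=E_n+O(\alpha_n)=O(\alpha_n).$$

Lemma 4.1 gives $s_n\rightharpoonup q\in\Gamma$. Since also $x_n\rightharpoonup q$, Step 4 gives $x_{n+1}\rightharpoonup q$. Therefore, by (4.1),

$$c_n\to2\langle f(p)-(1+\kappa\eta)p,\,q-p\rangle\le0.$$

This contradicts $c_n>(1-k)r$ and proves (4.5).

We finish as in the standard recursion lemma of Xu [16]. By (4.4) and (4.5), for all large $n$,

$$a_{n+1}-r\le(1-(1-k)\alpha_n)(a_n-r).$$

The product of these positive factors tends to zero because $\sum\alpha_n=\infty$. Hence $\limsup a_n\le r$. Since $r>0$ was arbitrary, $x_n\to p$. □

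## 5. Special cases

The first two corollaries are immediate from Theorem 4.2.

**Corollary 5.1.** *Under Assumption 3.1, Algorithm 3.2 with $\kappa=0$ converges strongly to the point $p=P_\Gamma f(p)$.*

**Corollary 5.2.** *Under Assumption 3.1, if $\eta_n\to\eta$, then Algorithm 3.2 with $\kappa=1$ converges strongly to the point $p=P_\Gamma(f(p)/(1+\eta))$.*

The third identifies exactly the problems for which the conclusion of [10] holds once Condition C is imposed.

**Corollary 5.3.** *Let Condition A hold and let $\kappa=1$. The following are equivalent.*

1. *Every sequence generated by Algorithm 3.2 under Conditions B and C converges strongly to $p_0$.*
2. *$p_0=p_1$.*

*In particular, both hold if $p_0=P_\Gamma0$.*

*Proof.* Inequality (4.1) is affine in $\tau$. Thus (2) implies $p_\tau=p_0$ for all $\tau\in[0,1]$, and Theorem 4.2 gives (1).

Conversely, for $\eta\in(0,1)$, the parameters

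$$\eta_n=\eta,\quad\alpha_n=\frac{1-\eta}{n+1},\quad\beta_n=\zeta_n=\frac12,\quad\psi_n=\frac12\min\{1,1-\rho\},\quad\epsilon_n=\alpha_n^2$$

satisfy Conditions B and C. So (1) and Corollary 5.2 give $p_\eta=p_0$. Letting $\eta\to1$ in (4.1) gives (2).

Finally, if $p_0=P_\Gamma0$, then $\langle-p_0,q-p_0\rangle\le0$ for all $q\in\Gamma$. Adding this to (4.1) with $\tau=0$ gives (4.1) with $\tau=1$. □

The inequality $\langle-p_0,q-p_0\rangle\le0$ is the one used in [10, (4.39)]. It does not follow from $p_0=P_\Gamma f(p_0)$.

## 6. Examples

Let $H_1=H_2=\mathbb R$, $T=U_n=I$, $A=B=0$ and $N=1$. Take $\lambda_1=\nu_1=1$, $\theta_n=0$, $\alpha_n=1/(n+2)$, $\epsilon_n=\alpha_n^2$, $\epsilon=1/4$ and $\gamma_n=1/2$. Unless stated otherwise, let

$$A_1=B_1=0,\quad S_1=I,\quad\rho=0,\quad f\equiv1,\quad\beta_n=\zeta_n=\psi_n=\eta_n=\tfrac12.$$

Every example below satisfies Conditions A and B and the step size rules of [10].

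**Example 6.1.** Let $\kappa=1$. Then Condition C holds, $\Gamma=\mathbb R$ and $p_0=1$. Since $s_n=w_n=(1-\alpha_n)x_n$, the method reads

$$x_{n+1}=x_n+\alpha_n\big(1-(1+\eta_n)x_n\big).$$

If $x_0=x_1=2/3$, then $x_n=2/3\ne p_0$ for every $n$. This disproves [10, Theorem 4.2].

Now let $\eta_n$ vary. While $\eta_n$ is held at a value $\eta$, each step multiplies $x_n-1/(1+\eta)$ by $1-(1+\eta)\alpha_n$, and the product of these factors tends to zero. We may therefore use $\eta_n=1/4$ until $x_n>3/4$, then use $\eta_n=1/2$ until $x_n<7/10$, and repeat indefinitely. The resulting sequence does not converge. Hence the hypothesis on cluster points in Theorem 4.2 cannot be omitted.

**Example 6.2.** Let $\kappa$ be $0$ or $1$, and make one of the following changes:

- (a) $A_1=I$ and $\beta_n=\alpha_n$;
- (b) $B_1=I$ and $\zeta_n=\alpha_n$;
- (c) $S_1=-I$ and $\psi_n=\alpha_n$.

In each case $\Gamma=\{0\}$ and $s_n=(1-c\alpha_n)w_n$, with $c=1/4$, $1/2$ and $2$, respectively. Consequently,

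$$x_{n+1}-x_n=\alpha_n\big(1+O(|x_n|)\big).$$

If $x_n\to0$, then $x_{n+1}-x_n\ge\alpha_n/2$ for all large $n$, which is impossible because $\sum\alpha_n=\infty$. Thus none of the three $o$-conditions in Condition C can be weakened to the corresponding $O$-condition.

Finally, take instead $S_1=-9I$, $\rho=4/5$ and $f\equiv0$. Then $\Gamma=\{0\}$, and the only part of Condition C that fails is $\psi_n\le1-\rho$. Here $s_n=-4w_n$, so

$$|x_{n+1}|=\big(\tfrac32+(1-2\kappa)\alpha_n\big)|x_n|\ge\tfrac76|x_n|.$$

The iterates are unbounded whenever $x_1\ne0$, so this part cannot be omitted either.

## 7. Conclusion

The convergence theorem of [10] needs both a restriction on the relaxation parameters and a correction of its limit. Under Assumption 3.1, the original method converges strongly to $p=P_\Gamma(f(p)/(1+\eta))$ when $\eta_n\to\eta$, and the method without the shrinking factor converges strongly to $p=P_\Gamma f(p)$. Both statements follow from the single recursion (4.4), and Corollary 5.3 determines when the original method retains the originally claimed limit.
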